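\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nrm}{\mathrm{N}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{\Large The Tractability Threshold of Tamed Langevin Sampling\\ for Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when the Gibbs measure of a GPT-type language model, regularized by quadratic weight decay alone, can be sampled in polynomial time. For width $m$, inverse temperature $\beta$ and activation $\max(z,0)^p$ with integer $p\ge2$, the threshold is $m=\beta^{p+1}$. It is therefore cubic for the squared ReLU of nanochat. Above the threshold, up to logarithms and a factor polynomial in depth and context length, the Gibbs measure of every data distribution is close in total variation to a strongly log-concave measure. The subgradient tamed unadjusted Langevin algorithm (SG-TULA), started from the Gaussian initialisation, then samples it at a cost polynomial in all parameters, including the depth. Below the threshold there are data for which SG-TULA needs $\exp(m^{c})$ iterations, and no polynomial-time algorithm samples the Bayesian predictive law unless parities can be learned from noisy examples. These statements concern uncapped logits. With a fixed logit softcap, we prove that no width polynomial in $\beta$ suffices.
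\end{abstract}

\section{Introduction, Purpose and Scope}
A global guarantee for training a language model by Langevin dynamics is useful only to the extent that its constants are. Lytras, Makras and Sabanis \cite{LMS} introduced SG-TULA for non-smooth, non-convex potentials with superlinear gradients, and verified their hypotheses for the transformer \emph{nanochat} \cite{Karpathy}. At depth $\LL$, their bound on the negative curvature of the loss grows like $|\theta|^{12\LL+2}$. They therefore add a penalty of degree $12\LL+5$, and the resulting iteration bound is doubly exponential in $\beta$. Their experiments use ordinary weight decay. We ask when ordinary weight decay gives a polynomial guarantee, and which parts of the architecture decide the answer.

Let $u:\R^d\to[0,\infty)$ be the cross-entropy loss of a transformer of width $m$, depth $\LL$, context length $T$ and activation $\max(z,0)^p$. We use coordinates in which the usual random initialisation is $\gamma=\mathcal N(0,\mathrm I_d)$, and study
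\begin{equation}\label{eq:gibbs}
\pi_\beta(d\theta)=Z_\beta^{-1}e^{-\beta u(\theta)}\,\gamma(d\theta).
\end{equation}
When $u$ is the average loss on $n$ tokens and $\beta=n$, this is the Bayesian posterior.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (informal).} \emph{Suppose that the logits are uncapped and that $m\ge\beta^{p+1}(\LL T)^{C}$, up to logarithms. For every data distribution, $\pi_\beta$ is within $\delta$ of a $\frac12$-strongly log-concave measure in total variation. SG-TULA reaches accuracy $\delta$ in $\tilde{\mathcal O}\big((\LL T)^{C}\beta^2d\,\delta^{-2}\big)$ iterations.}
\medskip

No functional inequality is assumed, and the log-concavity holds in the weights themselves. The loss still has large negative curvature in places, but the Gibbs measure and the algorithm both avoid them. In particular, depth enters polynomially and has no effect on the exponent of $\beta$. That exponent cannot be improved.

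\medskip
\noindent\textbf{Theorems~\ref{thm:slow} and \ref{thm:hard} (informal).} \emph{Fix the depth and $\alpha>0$. At $\beta=m^{1/(p+1)+\alpha}$ there are data for which SG-TULA needs $\exp(m^c)$ iterations. If learning parity with noise is hard, no algorithm performs Bayesian prediction from up to $m^{1/(p+1)+\alpha}$ tokens in polynomial time. With a fixed logit softcap, both statements hold with $m^{\alpha}$ in place of $m^{1/(p+1)+\alpha}$.}
\medskip

The exponent comes from superlinear growth in a single neuron. A neuron whose input and output weights are shifted by $\varrho$ can move the logits by $\varrho^{p+1}/\sqrt m$, at an entropy cost of order $\varrho^2$. Once $\beta\gg m^{1/(p+1)}$, the Gibbs measure can afford a small subnetwork of very large neurons, and such a subnetwork can compute functions that are hard to learn. Theorem~\ref{thm:main} shows that neither attention nor composition across layers creates a cheaper obstruction. A softcap does create one, since it turns every logit into a nonlinear neuron whose cost does not grow with the width. Table~\ref{tab} summarises the results.

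\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Result}&\textbf{Penalty, logits}&\textbf{Regime}&\textbf{Iterations}\\
\hline
\cite{LMS}&degree $12\LL+5$, capped&every $\beta$&at most doubly exponential in $\beta$\\
Theorem~\ref{thm:main}&quadratic, uncapped&$\beta\le m^{1/(p+1)-\alpha}$&polynomial, also in $\LL$\\
Theorem~\ref{thm:slow}&quadratic, uncapped&$\beta= m^{1/(p+1)+\alpha}$&at least $\exp(m^c)$\\
Theorem~\ref{thm:slow}&quadratic, capped&$\beta= m^{\alpha}$&at least $\exp(m^c)$\\
\hline
\end{tabular}
\caption{SG-TULA on transformer potentials. The second row allows $\LL,T,V\le m^c$, where $V$ is the vocabulary size. The exponent $c>0$ depends on $\alpha$.}\label{tab}
\end{table}

\section{Literature Review}
\subsection{Tamed Langevin Algorithms}
Taming entered sampling with \cite{TULA}. It was adapted to neural networks in \cite{TUSLA,LimSabanis}, where a penalty of high degree supplies dissipativity, as it does in \cite{LMS}. Recent works such as \cite{LytrasNtousis,RELTA} sharpen the discretisation error. In this literature the mixing rate is either assumed, through a functional inequality, or bounded by general arguments that are exponential in $\beta$. Our subject is the mixing time itself.

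\subsection{Posteriors of Wide Networks}
The closest positive results exploit width. For a Gaussian likelihood and fixed data, Hron et al.\ \cite{Hron} construct a reparametrisation under which the posterior approaches the prior as the width diverges. Pezzetti, Favaro and Peluchetti \cite{Pezzetti} study the acceptance rates of function-space samplers in this limit. Tiwary, Jhajharia and Banerjee \cite{Tiwary} also investigate the benefit of width for posterior sampling. McDonald and Barron \cite{McDonald} treat one hidden layer with fixed outer weights, and write the posterior as a log-concave mixture of log-concave laws when there are enough parameters. Tsipory et al.\ \cite{Tsipory} prove convergence of the empirical loss along Langevin dynamics in deep networks without passing through mixing. Like them, we carry properties of the initialisation along the dynamics. The near-linearity of wide networks around their initialisation is due to, among others, Liu, Zhu and Belkin \cite{Liu}, and the growth of the residual stream under pre-normalisation appears in \cite{Xiong}. First-order transitions in network posteriors are described at a physical level of rigour in \cite{Rubin}. We are not aware of an earlier sampling guarantee for transformers that is polynomial in the depth.

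\subsection{Lower Bounds}
Abbe and Sandon \cite{Abbe} show that noisy gradient methods fail on parities by comparison with a run on random labels, and we use their comparison. The reduction from noisy parities to agnostic learning of halfspaces in \cite{Kalai} motivates our treatment of the softcap. Cryptographic hardness of posterior sampling is known for diffusion priors \cite{Gupta}. What our lower bounds add is the temperature at which a transformer's Gibbs measure starts to solve such problems.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. The symbols $\mathcal L(\cdot)$, $\TV$ and $H(\cdot\,|\,\cdot)$ denote law, total variation distance and relative entropy. A density $e^{-U}$ is $\frac12$-strongly log-concave if $U-\frac14|\cdot|^2$ is convex. The vocabulary has $V\ge2$ tokens, $\X$ is the set of strings of length between $1$ and $T$, and $n_x$ is the length of $x$. We write $x'\preceq x$ when $x'$ is a nonempty prefix of $x$, possibly $x$ itself.

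The integer $p\ge2$, the head width $d_{\mathrm h}$, the normalisation floor $\varepsilon>0$ and the query--key scale $c_{qk}$ are fixed. Positive constants $c,C$ depend only on these, unless stated otherwise, and may change from line to line.

\section{The Model and the Algorithm}
For $p=2$ the following is the architecture of \cite[Appendix J]{LMS}, with every matrix except the embedding written as $m^{-1/2}$ times a block of $\theta$. By causality, we may index the residual stream by the string read so far. For $f\in\R^k$ put
\[
\sigma(f)=(|f|^2/k+\varepsilon)^{1/2},\qquad \Nrm(f)=f/\sigma(f).
\]
There are $J=2\LL$ sublayers. An odd sublayer has $m/d_{\mathrm h}$ \emph{units}, its heads, with weights $A_i^j\in\R^{3d_{\mathrm h}\times m}$ and $B_i^j\in\R^{m\times d_{\mathrm h}}$. An even sublayer has $4m$ units, its neurons, with $A_i^j\in\R^{1\times m}$ and $B_i^j\in\R^{m\times1}$. Omitting the index $i$ means concatenating over units. Let $f^0(x)=E_a\in\R^m$, where $a$ is the last token of $x$, and set
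\begin{equation}\label{eq:net}
g^j(x)=\Nrm(f^{j-1}(x)),\quad z_i^j(x)=\frac{A_i^jg^j(x)}{\sqrt m},\quad
\psi_i^j(x)=\Psi_x(z_i^j),\quad f^j(x)=f^{j-1}(x)+\frac{B^j\psi^j(x)}{\sqrt m}.
\end{equation}
For a neuron, $\Psi_x(z)=\max(z(x),0)^p$. For a head, split $z=(\mathsf q,\mathsf k,\mathsf v)$ and let
\[
\Psi_x(z)=\sum_{x'\preceq x}\mathsf a_{x'}\mathsf v(x'),\qquad
\mathsf a_{x'}\propto\exp\Big(\frac{c_{qk}}{\sqrt{d_{\mathrm h}}}\big\langle R_{n_x}\Nrm(\mathsf q(x)),R_{n_{x'}}\Nrm(\mathsf k(x'))\big\rangle\Big),
\]
where the weights $\mathsf a_{x'}$ sum to one and the $R_n$ are fixed rotations. The logits are $\zeta_y(x)=\langle w_y,g^{J+1}(x)\rangle/\sqrt m$. We also denote them by $z^{J+1}_y(x)$, with $A_y^{J+1}=w_y^\top$. They are capped by $\chi(\zeta)=\tau\tanh(\zeta/\tau)$, where $\tau=\infty$ means $\chi(\zeta)=\zeta$. The parameter $\theta$ collects all $E_a,A^j,B^j,w_y$ and has dimension $d=2Vm+12\LL m^2$.

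For a law $\mathcal D$ of pairs consisting of a context and a next token, the potential is
\[
u(\theta)=\E_{(x,y)\sim\mathcal D}\Big[\log\sum_{y'}e^{\chi(\zeta_{y'}(x))}-\chi(\zeta_y(x))\Big].
\]
It is nonnegative and of class $C^1$. The loss in \cite{LMS} is the case in which $x$ is a uniformly chosen prefix of a random text. Applying SG-TULA to $\beta u+\frac12|\cdot|^2$, at unit temperature and with $\mu=1$, gives
\begin{equation}\label{eq:alg}
\theta^\lambda_{n+1}=\theta_n^\lambda-\lambda h_\lambda(\theta^\lambda_n)+\sqrt{2\lambda}\,\xi_{n+1},\qquad
h_\lambda(\theta)=\frac{\beta\nabla u(\theta)}{1+\sqrt\lambda\,|\beta\nabla u(\theta)|}+\theta,\qquad \theta^\lambda_0\sim\gamma,
\end{equation}
with independent standard Gaussian vectors $\xi_n$.

\section{Assumptions \& Consequences}
Let $\beta\ge1$ and $\delta\in(0,\frac12)$, and put $\Lambda=\Lambda_0\,\LL\,T\log(mV/\delta)$. The constants $\Lambda_0$ and $C_\star$ are supplied by Theorem~\ref{thm:main}. The upper bound uses two conditions on the architecture and none on the data.
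\begin{assumption}[A1]
The width satisfies $m\ge\beta^{p+1}\Lambda^{C_\star}$.
\end{assumption}
\begin{assumption}[A2]
The logits are uncapped, or more generally $\tau\ge\beta\Lambda^{C_\star}$.
\end{assumption}
Only Theorem~\ref{thm:hard} uses the next hypothesis, the standard hardness of learning parity with noise \cite{BFKL}. For $S\subseteq\{1,\dots,T\}$ and $x\in\{0,1\}^T$, write $k_S(x)=\sum_{\ell\in S}x_\ell$.
\begin{assumption}[A3]
Fix any $\eta\in(0,\frac12)$ and draw $S$ uniformly. Consider independent pairs $(x,b)$, where $x$ is uniform and $b$ is $k_S(x)\bmod2$, flipped with probability $\eta$. No randomised algorithm running in time polynomial in $T$ distinguishes these from uniform pairs with inverse polynomial advantage.
\end{assumption}
\begin{remark}
The free energy $\mathcal F_\beta=-\beta^{-1}\log Z_\beta$ satisfies
\begin{equation}\label{eq:free}
\mathcal F_\beta=\inf_Q\big\{\E_Qu+\beta^{-1}H(Q\,|\,\gamma)\big\},\qquad
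\pi_\beta(u>\mathcal F_\beta+r)\le e^{-\beta r}.
\end{equation}
The identity is the Gibbs variational principle. The inequality holds because $d\pi_\beta/d\gamma=e^{-\beta(u-\mathcal F_\beta)}$.
\end{remark}

\section{Main Results}
\begin{theorem}\label{thm:main}
There are constants $\Lambda_0,C_\star$, depending only on $p,d_{\mathrm h},\varepsilon,c_{qk}$, such that A1--A2 imply the following for every $\mathcal D$.
\begin{enumerate}
\item[(i)] There is a $\frac12$-strongly log-concave probability measure $\nu_\infty$ with $\TV(\pi_\beta,\nu_\infty)\le\delta$.
\item[(ii)] For $\lambda=\delta^2/(\Lambda^{C_\star}\beta^2d)$ and $N=\lceil\Lambda/\lambda\rceil$, the iterates \eqref{eq:alg} satisfy $\TV(\mathcal L(\theta_N^\lambda),\pi_\beta)\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sampling}.\end{proof}

Combining (ii) with \eqref{eq:free} gives a guarantee for the loss.
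\begin{corollary}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-2\delta$,
\[
u(\theta_N^\lambda)\le\inf_Q\big\{\E_Qu+\beta^{-1}H(Q\,|\,\gamma)\big\}+\beta^{-1}\log(1/\delta).
\]
\end{corollary}

For the lower bounds take the vocabulary $\{1,\dots,T\}\times\{0,1\}$, so that $V=2T$, and identify $x\in\{0,1\}^T$ with the context $((1,x_1),\dots,(T,x_T))$. Under $\mathcal D_{S,\eta}$, the pair $(x,b)$ is as in A3 and the next token is $(\ell,b)$, with $\ell$ uniform and independent. Define the critical exponent
\[
a_\star=\frac1{p+1}\quad\text{if }\tau=\infty,\qquad\qquad a_\star=0\quad\text{if }\tau<\infty.
\]

\begin{theorem}\label{thm:slow}
Fix $\LL\ge1$ and $\tau\in(0,\infty]$. There are $c,C>0$, depending also on $\LL$ and $\tau$, with the following property. Let $T\ge C$, $\lambda\in(0,1]$ and
\[
m\ge T^C,\qquad \beta\ge T^{13}m^{a_\star},\qquad \max\{m,\beta,N\}\le e^{cT}.
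\]
Then, for all but a fraction $e^{-cT}$ of the sets $S$, the iterates \eqref{eq:alg} with data $\mathcal D_{S,0}$ satisfy
\[
\TV(\mathcal L(\theta^\lambda_N),\pi_\beta)\ge1-e^{-cT}.
\]
\end{theorem}

Given $n$ observed pairs, the \emph{predictive law} at a context $x$ is the average of $\operatorname{softmax}(\chi(\zeta(x)))$ under $\pi_n$, with $\mathcal D$ the empirical law and $\pi_0=\gamma$.

\begin{theorem}\label{thm:hard}
Fix $\LL\ge1$, $\tau\in(0,\infty]$ and $\alpha>0$, and let A3 hold. No algorithm running in time polynomial in $m$ and $1/\delta$ samples the predictive law to total variation accuracy $\delta$ on all instances with $T,V\le m^\alpha$ and $n\le m^{a_\star+\alpha}$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:slow} and \ref{thm:hard}]See Appendix~\ref{app:lower}.\end{proof}

In both lower bounds $T$ may be an arbitrarily small power of $m$. Hence the exponent $p+1$ in A1 is optimal, whatever the value of $C_\star$.

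\section{Proof Strategy}
\begin{enumerate}
\item The density of $\pi_\beta$ with respect to $\gamma$ is at most $e^{C\beta\Lambda}$. We therefore prove estimates under $\gamma$ whose failure probability is much smaller than $e^{-C\beta\Lambda}$. The residual stream grows with depth, so a fixed perturbation is amplified only polynomially in $\LL$ (Appendix~\ref{app:gauss}).
\item On the set $G$ where these estimates hold and no pre-activation is large, the logits are almost affine between nearby points. A naive bound loses a constant factor in every layer. We avoid this because the nonlinear error of a layer is essentially sparse, and later layers spread it over many units (Lemma~\ref{lem:two}). The tool is restricted orthogonality, borrowed from compressed sensing \cite{CandesTao}.
\item The set $G$ is not convex. Even so, a supremum of supporting paraboloids extends the potential from $G$ to a strongly convex function (Proposition~\ref{prop:proxy}). Convex proxies are used in \cite{Ma,LMS} for perturbation bounds. Ours agrees with the potential on a set of nearly full mass.
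\item A cavity argument, in the sense of \cite{Talagrand}, deletes one unit and shows that $\pi_\beta$ is concentrated on $G$. This is the step that requires $m\gg\beta^{p+1}$ (Lemma~\ref{lem:cavity}).
\item The law of the proxy diffusion is concentrated and exchangeable in the units, which forces it onto $G$ at every time (Lemma~\ref{lem:stay}). Girsanov's theorem compares this diffusion with SG-TULA, and taming controls the contribution from outside $G$.
\item For the lower bounds we plant a parity in $\mathcal O(T)$ large neurons, or in the capped logits, and apply \eqref{eq:free}.
\end{enumerate}

\section{Example: Nanochat}
Nanochat has $p=2$ and a fixed head width. Without its softcap, and for contexts of length $m^{o(1)}$, the worst-case threshold for Bayesian inference from $n$ tokens is thus $m=n^{3+o(1)}$. With a fixed softcap, $|u-\log V|\le2\tau$. Rejection sampling from $\gamma$ then needs at most $e^{4\beta\tau}$ trials on average, which is polynomial for $\beta=\mathcal O(\log m)$. Theorem~\ref{thm:slow} with $T=\lfloor\log^2m\rfloor$ shows that SG-TULA is already superpolynomial at $\beta=\log^{26}m$. For the capped model with quadratic weight decay, superpolynomial dependence on $\beta$ therefore cannot be removed by a better analysis.

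The lower bounds are worst-case statements about last-token losses, and say nothing about natural text. Theorem~\ref{thm:main} uses exact gradients and an unoptimised $C_\star$. It allows the depth to be a small power of the width, but does not reach the proportions or temperatures used in practice.

\appendix
\section{Technical Prerequisites}\label{app:pre}
Assumptions A1--A2 are in force in Appendices~\ref{app:pre}--\ref{app:sampling}. Put
\[
s=\beta\Lambda^2,\qquad t_\star=\Lambda^{C_1},
\]
where $C_1\ge2$ is fixed after Lemma~\ref{lem:omega}. The letter $K$ denotes a quantity $\Lambda^C$ whose exponent may change from line to line and may depend on $C_1$, but not on $C_\star$. It absorbs constants and powers of $J$, $T$ and $t_\star$. Only finitely many such quantities occur. We choose $C_\star$ after all of them, so that each satisfies
\begin{equation}\label{eq:K}
K\le m^{1/100},\qquad K\beta^{(p+1)/2}\le\sqrt m,\qquad K\beta\le\tau.
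\end{equation}
The constant $\Lambda_0$ is chosen last.

A number is \emph{negligible} if it is at most $e^{C\Lambda-c\Lambda^2}$. An event is \emph{rare} if its $\gamma$-probability is at most $e^{C\Lambda-cs}$. Since $|\X|$ and $d$ are at most $e^{C\Lambda}$, both notions survive union bounds over strings, tokens, layers, units and coordinates. The probability of a rare event, multiplied by $e^{C\beta\Lambda}$, is negligible.

On $\R^k$ the normalisation satisfies
\begin{equation}\label{eq:norm}
|\Nrm(f)|\le\sqrt k,\quad \|\nabla\Nrm(f)\|\le\frac1{\sigma(f)},\quad
\|\nabla^2\Nrm\|\le\frac{6}{\varepsilon\sqrt k},\quad
|\Nrm(f')-\Nrm(f)|\le\frac{2|f'-f|}{\sigma(f)}.
\end{equation}
The first three bounds follow by differentiation, see \cite[Appendix J]{LMS}. The last follows from the first and $|\sigma(f')-\sigma(f)|\le|f'-f|/\sqrt k$. For a family $z=(z(x))_{x\in\X}$ define
\[
\|z\|_x^2=|z(x)|^2+\frac1{n_x}\sum_{x'\preceq x}|z(x')|^2,
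\]
and let $\omega(a)=\min\{a,a^2\}$.

\begin{lemma}\label{lem:unit}
For both kinds of unit, $\Psi_x(0)=0$ and
\begin{equation}\label{eq:unit}
|\Psi_x(z')-\Psi_x(z)|\le C(1+\|z\|_x+\|z'\|_x)^{p-1}\|z'-z\|_x .
\end{equation}
If all $|z(x')|$ and $|z'(x')|$ are at most $2t_\star$, then
\begin{equation}\label{eq:unit2}
|\Psi_x(z')-\Psi_x(z)-\nabla\Psi_x(z)(z'-z)|\le K\sum_{x'\preceq x}\omega(|z'(x')-z(x')|).
\end{equation}
\end{lemma}
\begin{proof}
Both claims are clear for a neuron. For a head, \eqref{eq:norm} shows that the scores and their first two derivatives are bounded by $C$. Hence
\begin{equation}\label{eq:att}
\mathsf a_{x'}\le\frac C{n_x},\qquad
|\mathsf a_{x'}(z')-\mathsf a_{x'}(z)|\le\frac C{n_x}\big(|z'(x')-z(x')|+\|z'-z\|_x\big),
\end{equation}
and Cauchy--Schwarz gives \eqref{eq:unit}. On the convex set specified in the second claim, the first two derivatives of $\Psi_x$ are bounded by $K$. This gives \eqref{eq:unit2}.
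\end{proof}

\section{Estimates under the Gaussian Law}\label{app:gauss}
Throughout this appendix $\theta\sim\gamma$. Conditionally on the weights before sublayer $j$, the families $z_i^j$ are centred Gaussian and i.i.d.\ in $i$. Each vector $z^j(x)$ has independent entries of variance $|g^j(x)|^2/m\le1$.

We use two further facts. First, for fixed $f$ and $\psi$, and outside an event of probability $Ce^{-cm/J}$,
\begin{equation}\label{eq:step}
\Big(1-\frac1{2J}\Big)|f|^2+\frac14|\psi|^2\le\Big|f+\frac{B^j\psi}{\sqrt m}\Big|^2\le\Big(1+\frac1{2J}\Big)|f|^2+4|\psi|^2.
\end{equation}
Indeed, $B^j\psi=|\psi|\xi$ with $\xi$ standard Gaussian. By Young's inequality it suffices that $|\xi|^2/m\in[\frac12,2]$ and $\langle\xi,f\rangle^2\le m|f|^2/(8J)$. Second, the $\ell^{2p}$ norm is $1$-Lipschitz, so a standard Gaussian vector $\xi$ of length at most $4m$ satisfies
\begin{equation}\label{eq:lp}
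\mathbb P\Big(\sum_i|\xi_i|^{2p}>Cm\Big)\le e^{-m^{1/p}}\le e^{-s}.
\end{equation}

\begin{lemma}\label{lem:basic}
Outside a rare event the following hold for all indices, with $j=J+1$ included in the last bound:
\[
\|A^j\|,\ \|B^j\|,\ |w_y|\le C\sqrt m,\quad
\sum_i(1+\|z_i^j\|_x)^{2p}\le Cm,\quad
\sigma(f^j(x))^2\ge c(j+1),\quad |z_i^j(x)|\le\sqrt s .
\]
\end{lemma}
\begin{proof}
The first and last bounds are standard Gaussian tail estimates. The second follows from \eqref{eq:lp} and Jensen's inequality for the average in $\|\cdot\|_x$. Outside a rare event we have $|f^0(x)|^2\ge m/2$, and \eqref{eq:step}, applied conditionally at each sublayer, gives
\[
|f^j(x)|^2\ge\frac m4+\frac18\sum_{l\le j}|\psi^l(x)|^2.
\]
When $|f^{l-1}(x)|^2\ge m/4$, the entries of $z^l(x)$ have variance at least $c$. With conditional probability $1-e^{-cm}$, a fixed proportion of them then exceed a positive constant. Thus $|\psi^l(x)|^2\ge cm$ for even $l$, which gives the third bound.
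\end{proof}

Let $F_j$ be the set on which the bounds of Lemma~\ref{lem:basic} hold and $|z_i^l(x)|\le t_\star$ for all $l\le j$, all $i$ and all $x$.

\begin{lemma}\label{lem:prop}
Fix $0\le l\le j\le J$, and let $e=(e(x))_{x\in\X}$ be a function of the weights up to and including sublayer $l$.
\begin{enumerate}
\item[(i)] Outside a rare event, replacing $f^l$ by $f^l+e$ changes each $f^j(x)$ by at most $J^C\max_x|e(x)|$.
\item[(ii)] On $F_j$, outside an event of probability $\exp(C\Lambda-cm/(Jt_\star^{2p}))$, the derivative of each $f^j(x)$ with respect to $f^l$ in the direction $e$ has norm at most $J^C\max_x|e(x)|$.
\end{enumerate}
The constants do not depend on $C_1$.
\end{lemma}
\begin{proof}
A dot denotes the finite difference in (i) and the derivative in (ii). Fix $l<n\le j$, condition on the weights before sublayer $n$, and let $r=\max_x|\dot g^n(x)|$. The pairs $(z_i^n,\dot z_i^n)$ are i.i.d.\ centred Gaussian, and the entries of $\dot z^n(x)$ have variance at most $r^2/m$. We claim that, apart from the stated exceptional events,
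\begin{equation}\label{eq:claim}
|\dot\psi^n(x)|^2\le Cr^2.
\end{equation}
In case (i), \eqref{eq:unit} and H\"older's inequality bound the left side by
\[
C\Big(\sum_i(1+\|z_i^n\|_x+\|z_i^n+\dot z_i^n\|_x)^{2p}\Big)^{1-1/p}\Big(\sum_i\|\dot z_i^n\|_x^{2p}\Big)^{1/p}.
\]
The perturbed pre-activations also have variance at most one, so \eqref{eq:lp} gives the claim.

In case (ii) we may assume $r>0$. Set $Y_i=m\|\dot z_i^n\|_x^2/r^2$ and $X_i=\min\{1+\|z_i^n\|_x,3t_\star\}^{2p-2}Y_i$. On $F_j$ the left side of \eqref{eq:claim} is at most $Cr^2m^{-1}\sum_iX_i$. We have $\E X_i^2\le C$, and $\E e^{2c_0Y_i}\le2$ for some constant $c_0>0$. With $a=c_0(3t_\star)^{2-2p}$ it follows that
\[
\E e^{aX_i}\le1+a\,\E[X_ie^{c_0Y_i}]\le1+Ca.
\]
Markov's inequality gives $\mathbb P(\sum_iX_i>C'm)\le e^{-am}$, which proves the claim.

By \eqref{eq:norm} and Lemma~\ref{lem:basic}, $r^2\le(C/n)\max_x|\dot f^{n-1}(x)|^2$. The matrix $B^n$ is independent of $(\dot f^{n-1},\dot\psi^n)$, so \eqref{eq:step} and \eqref{eq:claim} yield
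\[
\max_x|\dot f^n(x)|^2\le\Big(1+\frac1{2J}+\frac Cn\Big)\max_x|\dot f^{n-1}(x)|^2.
\]
The product of these factors is at most $J^C$.
\end{proof}

For $x'\preceq x$ define
\[
\Jac^{j,l}(x,x')=\frac{\partial f^j(x)}{\partial f^l(x')},\qquad
M^{j,l}(x,x')=\frac{\partial z^j(x)}{\partial\psi^l(x')}=\frac1mA^j\,\nabla\Nrm(f^{j-1}(x))\,\Jac^{j-1,l}(x,x')B^l.
\]
For sets of units $I,I'$, we write $M_{I,I'}$ for the corresponding submatrix.

\begin{lemma}\label{lem:omega}
Outside a rare event, $\theta\in F_0$ and the following hold for all indices.
\begin{enumerate}
\item[(i)] If $\theta\in F_j$ and $l\le j\le J$, then $\|\Jac^{j,l}(x,x')\|\le K$ and $\|\nabla_\theta f^j(x)\|\le K$.
\item[(ii)] If $\theta\in F_{j-1}$, $1\le l<j\le J+1$ and $|I|,|I'|\le k$, then $\|M^{j,l}_{I,I'}(x,x')\|\le K\sqrt{(k+\beta)/m}$.
\item[(iii)] If $\theta\in F_{j-1}$ and $j\le J+1$, then $\|\nabla_\theta z_i^j(x)\|\le\Lambda^{C_2}$, where $C_2$ does not depend on $C_1$.
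\end{enumerate}
\end{lemma}
\begin{proof}
(i) Split $\R^m$ into at most $K$ coordinate subspaces of dimension at most $q=c'm/(Jt_\star^{2p})$. The unit sphere of each has a $\frac12$-net with at most $5^q$ points. Apply Lemma~\ref{lem:prop}(ii) to every net point, placed at $x'$. For small $c'$ the union of the exceptional events is rare, since $q\ge s$. The norm of $\Jac^{j,l}(x,x')$ is then at most $2J^C$ on each subspace, and hence at most $K$ on $\R^m$. On $F_j$ the derivative of $f^l(x')$ with respect to the weights of sublayer $l$ has norm at most $K$. The chain rule gives the second bound.

(ii) Condition on the weights before sublayer $j$. The matrix $m^{-1/2}\nabla\Nrm\,\Jac^{j-1,l}B^l_{I'}$ is then fixed and has rank at most $Ck$. On its range, $A_I^j$ acts as a standard Gaussian matrix with at most $Ck$ rows and columns. The norm of the latter exceeds $C\sqrt k+r$ with probability at most $e^{-r^2/2}$. There are at most $e^{Ck\Lambda}$ pairs $(I,I')$, so the choice $r^2=C'(k\Lambda+s)$ makes the union of these events rare. On $F_{j-1}$ the fixed matrix has norm at most $K$ by (i).

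(iii) Let $D=\nabla_\theta g^j(x)$. For each scalar weight $\theta_a$ in a sublayer $l<j$, counting the embedding as $l=0$, apply Lemma~\ref{lem:prop}(ii) with $e(x')=\mathbf 1_{x'\preceq x}\,\partial_af^l(x')$. Summing over $a$ gives
\[
\|D\|_{\mathrm F}^2\le J^C\sum_{l<j}\sum_{x'\preceq x}\ \sum_{a\text{ in sublayer }l}|\partial_af^l(x')|^2.
\]
The innermost sum equals $m$ for the embedding. For $l\ge1$, the entries of $B^l$ contribute $|\psi^l(x')|^2$, and those of $A^l$ contribute at most $C\sum_i(1+\|z_i^l\|_{x'})^{2p-2}$. Both are at most $Cm$ by \eqref{eq:unit} and Lemma~\ref{lem:basic}. Thus $\|D\|_{\mathrm F}^2\le J^CTm$, while $\|D\|\le K$ by (i). Since $A_i^j$ is independent of $D$, Gaussian concentration gives $\|A_i^jD\|\le C(\|D\|_{\mathrm F}+\sqrt s\,\|D\|)$ outside a rare event. Therefore
\[
\|\nabla_\theta z_i^j(x)\|\le1+J^C\sqrt T+K\sqrt{s/m}.
\]
Only the last term depends on $C_1$, and it is at most one by \eqref{eq:K}.
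\end{proof}

Fix $C_1=C_2+2$. Let $\Omega$ be the set of all $\theta$ satisfying the conclusions of Lemma~\ref{lem:omega}, and put
\[
G_j=\Omega\cap F_j,\qquad G=G_J.
\]
These sets and the function $u$ are invariant under permutations of the units within any sublayer. The pre-activations and logits are conditionally Gaussian, and $u\le\log V+2\max|\zeta_y(x)|$. Hence
\begin{equation}\label{eq:prior}
\gamma(G^c)+\gamma(u>3\Lambda)\ \text{is negligible},\qquad Z_\beta\ge\tfrac12e^{-3\beta\Lambda}.
\end{equation}

\section{The Strongly Convex Proxy}
For a quantity $q$ depending on the weights, write
\[
\Delta q=q(\theta')-q(\theta),\qquad \Rem q=\Delta q-\nabla_\theta q(\theta)(\theta'-\theta).
\]
All undifferenced quantities below are evaluated at $\theta$.

\begin{lemma}\label{lem:two}
Let $1\le j\le J+1$, $\theta\in G_{j-1}$ and $r=|\theta'-\theta|\le m^{2/5}$. Suppose that at $\theta'$ all $|z_i^l(x)|$ with $l<j$ are at most $2t_\star$. Then, for all $i$ and $x$,
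\[
|\Delta z_i^j(x)|\le Kr,\qquad |\Rem z_i^j(x)|\le K\sqrt{\beta/m}\;r^2.
\]
\end{lemma}
\begin{proof}
We first prove, by induction on $l<j$, that $\max_x|\Delta f^l(x)|\le K_1r$ for a power $K_1$ of $\Lambda$. Until $K_1$ has been chosen, no $K$ depends on it. The case $l=0$ is immediate.

Assume the bound for all indices below $l$. Let $\rho_i^n(x)$ be the Taylor remainder of $\Psi_x$ between the two values of $z_i^n$. For $1\le n\le l$, Lemmas~\ref{lem:unit} and \ref{lem:basic} give, at every $x$,
\begin{equation}\label{eq:apriori}
|\Delta g^n|+|\Delta z^n|+|\Delta\psi^n|+|\rho^n|\le KK_1r,\qquad \sum_i|\rho_i^n|\le KK_1^2r^2.
\end{equation}
From \eqref{eq:net} and \eqref{eq:norm} we obtain
\begin{align*}
\Rem g^n&=\nabla\Nrm\,\Rem f^{n-1}+\mathcal O(|\Delta f^{n-1}|^2/\sqrt m),&
\Rem z^n&=(A^n\Rem g^n+\Delta A^n\Delta g^n)/\sqrt m,\\
\Rem\psi^n&=\nabla\Psi\,\Rem z^n+\rho^n,&
\Rem f^n&=\Rem f^{n-1}+(B^n\Rem\psi^n+\Delta B^n\Delta\psi^n)/\sqrt m.
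\end{align*}
This is the linearised network with source terms, started from $\Rem f^0=0$. Solving it and using Lemma~\ref{lem:omega}(i) yields
\begin{align}
\Rem f^n(x)&=\sum_{1\le n'\le n}\ \sum_{x'\preceq x}\Jac^{n,n'}(x,x')\frac{B^{n'}\rho^{n'}(x')}{\sqrt m}+\mathcal O\Big(\frac{KK_1^2r^2}{\sqrt m}\Big),\label{eq:Rf}\\
\Rem z^n(x)&=\sum_{1\le n'<n}\ \sum_{x'\preceq x}M^{n,n'}(x,x')\rho^{n'}(x')+\mathcal O\Big(\frac{KK_1^2r^2}{\sqrt m}\Big),\label{eq:Rz}
\end{align}
with errors measured in Euclidean norm.

Put $k=\lceil m^{9/10}\rceil$. Split each $\rho^{n'}(x')$ into its $k$ largest units and the rest. The rest has norm at most $k^{-1/2}\sum_i|\rho_i^{n'}(x')|$. Apply Lemma~\ref{lem:omega}(ii) to the first part and $\|M^{n,n'}\|\le K$ to the second. For every set $I$ of at most $k$ units, \eqref{eq:apriori} and \eqref{eq:Rz} then give
\[
|\Rem z^n_I(x)|\le KK_1^2\,r\Big(\sqrt{\frac km}+\frac r{\sqrt k}+\frac r{\sqrt m}\Big)\le KK_1^2m^{-1/20}r\le r,
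\]
where we used \eqref{eq:K} for both $K$ and $K_1$. The linear part of $\Delta z^n(x)$ has norm at most $Kr$ by Lemma~\ref{lem:omega}(i). Hence $|\Delta z_I^n(x)|\le Kr$.

Choose for $I$ the $k$ largest units of $\Delta z^n(x)$. Every other unit has size at most $|\Delta z^n(x)|/\sqrt k$, so
\[
\Big(\sum_i\omega(|\Delta z_i^n(x)|)^2\Big)^{1/2}\le|\Delta z_I^n(x)|+\frac{|\Delta z^n(x)|^2}{\sqrt k}\le Kr+KK_1^2m^{-1/20}r\le Kr.
\]
By \eqref{eq:unit2}, $|\rho^n(x)|\le Kr$ for all $n\le l$. The factor $K_1$ in \eqref{eq:apriori} has disappeared. Now \eqref{eq:Rf} gives $|\Delta f^l(x)|\le Kr$, with a $K$ that depends on neither $l$ nor $K_1$. Taking $K_1$ to be this $K$ closes the induction.

The bound on $\Delta z_i^j$ follows from $\|A_i^j\|\le C\sqrt m$. Formula \eqref{eq:Rz} holds for $n=j$ on each single unit, since this uses only that norm bound and the estimates for earlier sublayers. Lemma~\ref{lem:omega}(ii) with $k=1$ and the last bound in \eqref{eq:apriori} finish the proof.
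\end{proof}

\begin{lemma}\label{lem:convex}
For all $\theta,\theta'\in G$ one has $|\nabla u(\theta)|\le K$, $|\nabla u(\theta')-\nabla u(\theta)|\le K|\theta'-\theta|$, and
\begin{equation}\label{eq:support}
\beta u(\theta')\ge P_\theta(\theta'):=\beta u(\theta)+\beta\langle\nabla u(\theta),\theta'-\theta\rangle-\tfrac14|\theta'-\theta|^2.
\end{equation}
\end{lemma}
\begin{proof}
The cross-entropy is convex in the capped logits. Its gradient has $\ell^1$ norm at most $2$, and its Hessian form is bounded by the squared $\ell^\infty$ norm. Lemma~\ref{lem:omega}(iii) thus gives $|\nabla u(\theta)|\le K$. Since $|\chi'|\le1$ and $|\chi''|\le1/\tau$, every pair covered by Lemma~\ref{lem:two} with $j=J+1$ satisfies
\[
|\Rem\chi(\zeta_y(x))|\le K\big(\sqrt{\beta/m}+1/\tau\big)r^2\le\frac{r^2}{8\beta},
\qquad\text{and so}\qquad -\frac{r^2}{4\beta}\le\Rem u\le Kr^2.
\]
This proves \eqref{eq:support} for $r\le m^{2/5}$. For larger $r$ we have $P_\theta(\theta')<0$, because $\beta u(\theta)\le K\beta^{3/2}\le\sqrt m$ and $\beta|\nabla u(\theta)|\le Km^{1/3}$.

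The Lipschitz bound on $\nabla u$ is clear for $r>\frac12$. For smaller $r$, note that any point within distance $1$ of a point of $G$ satisfies the hypothesis of Lemma~\ref{lem:two}. Indeed, by induction on $j$, that lemma and Lemma~\ref{lem:omega}(iii) give $|\Delta z_i^j|\le\Lambda^{C_2}+1\le t_\star$. Let $e$ be a unit vector and $\theta''=\theta'+re$. Displaying both arguments of $\Rem u$, we get
\[
r\langle\nabla u(\theta')-\nabla u(\theta),e\rangle=\Rem u(\theta,\theta'')-\Rem u(\theta,\theta')-\Rem u(\theta',\theta'')\le Kr^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:proxy}
The function $v=\max\{0,\sup_{\theta\in G}P_\theta\}$ is $K\beta$-Lipschitz and invariant under permutations of units, and $v+\frac14|\cdot|^2$ is convex. Moreover, $v=\beta u$ on $G$, and $\nabla v=\beta\nabla u$ almost everywhere on $G$.
\end{proposition}
\begin{proof}
Each $P_\theta+\frac14|\cdot|^2$ is affine, which gives the convexity. The identity
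\[
|\nabla P_\theta|^2=\beta^2|\nabla u(\theta)|^2+\beta u(\theta)-P_\theta
\]
shows that every $\max\{0,P_\theta\}$ is $K\beta$-Lipschitz, and hence so is $v$. The invariance is inherited from $G$ and $u$. Equality on $G$ follows from \eqref{eq:support} and $u\ge0$. Finally, two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.
\end{proof}

\section{Sampling Estimates}\label{app:sampling}
\begin{lemma}\label{lem:cavity}
The mass $\pi_\beta(G^c)$ is negligible.
\end{lemma}
\begin{proof}
By \eqref{eq:prior}, every rare event has negligible mass under $\pi_\beta$. It therefore suffices to fix a unit $i$ in a sublayer $j\le J$ and bound $\pi_\beta(Y>t_\star)$, where $Y=\max_x|z_i^j(x)|$.

Let $u^\circ\ge0$ be the loss of the network with this unit deleted. It does not depend on $A_i^j$. The deletion perturbs $f^j$ by $-B_i^j\psi_i^j/\sqrt m$, which has norm at most $C(1+Y)^p$ on $F_0$. By Lemma~\ref{lem:prop}(i), it changes each $g^{J+1}(x)$ by at most $J^C(1+Y)^p$ outside a rare event. The vectors $w_y$ are independent of this change. Outside another rare event, each logit therefore changes by at most $\sqrt{s/m}\,J^C(1+Y)^p$. Since $Y\le\sqrt s$ on $F_0$, we conclude that outside a rare event $\mathcal E$,
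\begin{equation}\label{eq:cavity}
\beta|u-u^\circ|\le\frac{K\beta^{(p+1)/2}}{\sqrt m}(1+Y^2)\le\frac{1+Y^2}8.
\end{equation}

Conditionally on all weights other than $A_i^j$, we have $\E e^{Y^2/4}\le\Theta:=C|\X|$. Consequently
\[
\E\big[e^{Y^2/8}\mathbf 1_{Y>t_\star}\big]\le\Theta e^{-t_\star^2/8},\qquad \E e^{-Y^2/8}\ge\Theta^{-1}.
\]
With $Z^\circ=\int e^{-\beta u^\circ}d\gamma$, inequality \eqref{eq:cavity} gives
\[
Z_\beta\,\pi_\beta(Y>t_\star)\le\gamma(\mathcal E)+2\Theta e^{-t_\star^2/8}Z^\circ,\qquad
Z_\beta\ge\frac{Z^\circ}{2\Theta}-\gamma(\mathcal E).
\]
The ratio $\gamma(\mathcal E)/Z_\beta$ is negligible, so $Z^\circ\le4\Theta Z_\beta$. Hence $\pi_\beta(Y>t_\star)\le\gamma(\mathcal E)/Z_\beta+8\Theta^2e^{-t_\star^2/8}$, which is negligible.
\end{proof}

Let $\nu_\infty\propto e^{-v}\gamma$. This measure is $\frac12$-strongly log-concave. Consider the diffusion
\[
dX_t=-(X_t+\nabla v(X_t))\,dt+\sqrt2\,dW_t,\qquad X_0\sim\gamma,\qquad \nu_t=\mathcal L(X_t).
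\]
The drift is a bounded perturbation of a linear one, and it is the negative gradient of a strongly convex function. The equation therefore has a unique strong solution, $\nu_t$ has a density, and $\nu_\infty$ is invariant; see also \cite[Appendix A]{LMS}. We need two standard consequences of strong convexity. For $t\in[0,\infty]$ and every $1$-Lipschitz $\phi$,
\begin{equation}\label{eq:BE}
\nu_t\big(|\phi-\E_{\nu_t}\phi|>r\big)\le2e^{-r^2/4},\qquad
H(\nu_t\,|\,\nu_\infty)\le e^{-t}\operatorname{Lip}(v)^2\le e^{-t}m.
\end{equation}
For smooth $v$ these follow from \cite[Chapter 5]{BGL}: under the curvature bound $\frac12$, every $\nu_t$ satisfies $\operatorname{Ent}_{\nu_t}(\phi^2)\le4\int|\nabla\phi|^2d\nu_t$. For general $v$, mollify, which preserves both the curvature bound and the Lipschitz constant. The mollified gradients converge boundedly almost everywhere, so synchronous coupling shows that the diffusions converge in $L^2$. Both bounds pass to the limit, the second by lower semicontinuity.

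\begin{lemma}\label{lem:stay}
The mass $\nu_t(G^c)$ is negligible, uniformly in $t\in[0,\infty]$.
\end{lemma}
\begin{proof}
By \eqref{eq:prior}, $\gamma(v>3\beta\Lambda)$ is negligible. The restriction of $\gamma$ to $\{v\le3\beta\Lambda\}$ is dominated by the invariant measure $e^{3\beta\Lambda}e^{-v}\gamma$. Since $v\ge0$, every event $\mathcal E$ satisfies
\[
\nu_t(\mathcal E)\le\gamma(v>3\beta\Lambda)+e^{3\beta\Lambda}\gamma(\mathcal E).
\]
This extends to $t=\infty$ by \eqref{eq:BE}. In particular, $\nu_t(G_0^c)$ is negligible.

Suppose that $\nu_t(G_{j-1})\ge\frac34$. Fix $i$ and $x$, and let $\phi=\min\{|z_i^j(x)|,2t_\star\}$ on $G_{j-1}$. This function is $3\Lambda^{C_2}$-Lipschitz. For points at distance at least $t_\star$ this is trivial. For closer points it follows from Lemma~\ref{lem:omega}(iii) and Lemma~\ref{lem:two}, because $K\sqrt{\beta/m}\,t_\star\le1$. Extend $\phi$ to $\R^d$ with the same Lipschitz constant.

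On $G_{j-1}$ we have $\sum_i|z_i^j(x)|^2\le Cm$. Both this set and $\nu_t$ are invariant under permutations of the units, of which there are at least $m/d_{\mathrm h}$. Hence $\int_{G_{j-1}}\phi^2d\nu_t\le C$, and so $\nu_t(\phi\le C')\ge\frac12$. Since $t_\star=\Lambda^{C_2+2}$, the concentration bound in \eqref{eq:BE} gives $\nu_t(\phi>t_\star)\le2e^{-c\Lambda^4}$. A union bound over $i$ and $x$ yields
\[
\nu_t(G_{j-1}\setminus G_j)\le e^{C\Lambda-c\Lambda^4},
\]
with constants independent of $j$. Induction on $j$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
The measures $\pi_\beta$ and $\nu_\infty$ have the same conditional law on $G$. Thus $\TV(\pi_\beta,\nu_\infty)\le\pi_\beta(G^c)+\nu_\infty(G^c)$. By Lemmas~\ref{lem:cavity} and \ref{lem:stay} this is negligible, and hence at most $\delta/3$ for large $\Lambda_0$. This proves (i).

For (ii), write $\underline t=\lambda\lfloor t/\lambda\rfloor$. As in \cite{Dalalyan}, we compare $X$ with the continuous interpolation of \eqref{eq:alg} by Girsanov's theorem. Both drifts have linear growth, and
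\[
H\big(\nu_{N\lambda}\,|\,\mathcal L(\theta_N^\lambda)\big)\le\frac14\int_0^{N\lambda}\E\big|X_t+\nabla v(X_t)-h_\lambda(X_{\underline t})\big|^2dt.
\]
Since $|\nabla v|^2\le m\le d$, we have $\E|X_t|^2\le Cd$ and $\E|X_t-X_{\underline t}|^2\le C\lambda d$. If $X_t$ and $X_{\underline t}$ both lie in $G$, then Proposition~\ref{prop:proxy} and Lemma~\ref{lem:convex} bound the norm in the integrand, almost surely, by
\[
K\beta|X_t-X_{\underline t}|+K\sqrt\lambda\,\beta^2,
\]
the last term being the taming error. Otherwise the norm is at most $|X_t-X_{\underline t}|+\sqrt m+\lambda^{-1/2}$. The second case has negligible probability by Lemma~\ref{lem:stay}, and $m+\lambda^{-1}\le e^{C\Lambda}$. As $\beta^2\le d$ and $N\lambda\le\Lambda+1$, the relative entropy is at most $K\lambda\beta^2d$ plus a negligible term. For large $C_\star$ and $\Lambda_0$ this is at most $\delta^2/9$. By \eqref{eq:BE} we also have $H(\nu_{N\lambda}\,|\,\nu_\infty)\le me^{-\Lambda}\le\delta^2/9$. Pinsker's inequality and the triangle inequality give (ii).\qed

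\section{Lower Bounds}\label{app:lower}
We now drop A1--A2. The depth and $\tau$ are fixed, and constants may depend on them. For a random quantity, $\mathcal O(a)$ means that each $L^q(\gamma)$ norm is at most $C_qa$, uniformly in $S$, $x$ and the other indices. By \eqref{eq:unit} and conditional Gaussianity, $|\psi^j(x)|$ and $|f^j(x)|$ are $\mathcal O(\sqrt m)$. Thus $\sqrt\varepsilon\le\sigma(f^j(x))=\mathcal O(1)$.

The first lemma says that random attention already makes the count $k_S(x)$ linearly readable.

\begin{lemma}\label{lem:read}
For every $S$ and every real $q$ with $|q|\le T+1$, there is a vector $\alpha_q\in\R^m$, depending on the weights only through $(E,A^1,B^1)$, such that for $x\in\{0,1\}^T$ and $1\le j\le J$,
\[
|\alpha_q|=\mathcal O(T^2),\qquad \frac{\langle\alpha_q,f^j(x)\rangle}{\sqrt m}=k_S(x)-q+\mathcal O\Big(\frac{T^2}{\sqrt m}\Big).
\]
\end{lemma}
\begin{proof}
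For a token $a$, let $\mathsf v_a\in\R^m$ collect its values in the heads of the first sublayer, and put $r_a=B^1\mathsf v_a/\sqrt m$. Both vectors have norm $\mathcal O(\sqrt m)$. The inner product of $r_a$ with $f^0(x)$, and with the update of each sublayer $l\ge2$, is conditionally centred Gaussian and of size $\mathcal O(\sqrt m)$. Concentration over the independent rows of $B^1$ then gives
\[
\langle r_a,f^j(x)\rangle/m=\langle\mathsf v_a,\psi^1(x)\rangle/m+\mathcal O(m^{-1/2}).
\]
Let $\sigma_0^2=1/(1+\varepsilon)$ and $\Gamma_{ab}=\langle\Nrm(E_a),\Nrm(E_b)\rangle/m=\sigma_0^2\mathbf 1_{a=b}+\mathcal O(m^{-1/2})$. Given $E$, the heads are i.i.d., and their queries, keys and values are independent. Hence
\[
\langle\mathsf v_a,\psi^1(x)\rangle/m=\sum_{\ell=1}^T\bar{\mathsf a}_\ell\,\Gamma_{a,(\ell,x_\ell)}+\mathcal O(m^{-1/2}),
\]
where $\bar{\mathsf a}_\ell\le C/T$ is the conditional mean attention weight of position $\ell$.

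The keys of a head have the law of the rows of $\Gamma_x^{1/2}\Xi$, where $\Gamma_x$ is the submatrix indexed by the tokens of $x$ and $\Xi$ is standard Gaussian. Since $\Gamma_x^{1/2}-\sigma_0\mathrm I=(\Gamma_x-\sigma_0^2\mathrm I)(\Gamma_x^{1/2}+\sigma_0\mathrm I)^{-1}$, each key is within $\mathcal O(\sqrt{T/m})$ of the corresponding row of $\sigma_0\Xi$. These rows are i.i.d.\ and rotation invariant, so they produce mean weights exactly $1/T$. By \eqref{eq:att}, $\bar{\mathsf a}_\ell=1/T+\mathcal O(m^{-1/2})$. We have shown that
\[
\langle r_a,f^j(x)\rangle/m=\sigma_0^2T^{-1}\mathbf 1_{a\text{ occurs in }x}+\mathcal O(m^{-1/2}).
\]
The lemma follows with $\alpha_q=\dfrac{T}{\sigma_0^2\sqrt m}\displaystyle\sum_{(\ell,b)}\Big(b\,\mathbf 1_{\ell\in S}-\frac qT\Big)r_{(\ell,b)}$.
\end{proof}

Write $u_{S,\eta}$ for the loss on $\mathcal D_{S,\eta}$, and put $\sgn(y)=(-1)^b$ for $y=(\ell,b)$.

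\begin{proposition}\label{prop:plant}
There are $\eta_0\in(0,\frac12)$ and $C$ such that the following holds for $T\ge C$ and $m\ge T^C$. For every $S$ there is a law $Q$ with
\[
H(Q\,|\,\gamma)\le T^{12}m^{a_\star},\qquad \E_Qu_{S,\eta}\le\log V-\frac3T\quad\text{for all }\eta\in[0,\eta_0].
\]
\end{proposition}
\begin{proof}
In both cases we draw $\theta\sim\gamma$ and shift some weights by functions of the unshifted ones. The relative entropy of the resulting law is half the mean squared shift. Write $k=k_S(x)$.

\emph{Uncapped logits.} The B-spline
\[
\xi\mapsto\sum_{l=0}^{p+1}(-1)^l\binom{p+1}l\Big(\xi+\frac12-\frac l{p+1}\Big)_+^p
\]
vanishes outside $[-\frac12,\frac12]$ and is positive at $0$. Summing its translates gives
\[
(-1)^k=\sum_{i=1}^{(p+2)(T+1)}\kappa_i(k-q_i)_+^p\quad(k=0,\dots,T),\qquad |\kappa_i|\le C,\quad|q_i|\le T+1.
\]
Let $\varrho=m^{1/(2p+2)}$, which we may assume exceeds $T^{p+4}$. Let $\bar w=\sum_y\sgn(y)w_y$, and let $M\ge1$ be a constant. For these indices $i$, add $\varrho\alpha_{q_i}^\top$ to $A_i^J$ and $\varrho M\kappa_i\bar w/\sqrt m$ to $B_i^J$. The relative entropy is at most $CM^2T^5\varrho^2$, as required.

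Put $\sigma_1=\sigma(f^{J-1}(x))$. By Lemma~\ref{lem:read} the shifted neurons have activations
\[
\hat\psi_i=\varrho^p\big[\sigma_1^{-p}(k-q_i)_+^p+\mathcal O(T^{p+1}/\varrho)\big].
\]
Since $\varrho^{p+1}=\sqrt m$, the new final stream is
\[
\hat f=f^\circ+\frac{M\bar w}{\sqrt m}\big[\sigma_1^{-p}(-1)^k+\mathcal O(T^{p+2}/\varrho)\big],\qquad f^\circ=f^{J-1}(x)+\frac{B^J\hat\psi}{\sqrt m},
\]
where $B^J$ is the unshifted matrix. The vector $f^\circ$ is independent of the $w_y$ and has norm $\mathcal O(\sqrt m+T^{p+1}\varrho^p)=\mathcal O(\sqrt m)$. Moreover, $\sigma(\hat f)=\sigma(f^\circ)+\mathcal O(M\sqrt{T/m})$ and $\langle w_y,\bar w\rangle/m=\sgn(y)+\mathcal O(\sqrt{T/m})$. The new logits are therefore
\[
\xi_y+\mu\,(-1)^k\sgn(y)+\mathcal O(M^2T^{-2}),\qquad
\xi_y=\frac{\langle w_y,\Nrm(f^\circ)\rangle}{\sqrt m},\qquad \mu=\frac M{\sigma_1^p\,\sigma(f^\circ)}.
\]
The maximum of the $2T$ error terms is $\mathcal O(M^2/T)$. Given the weights other than the $w_y$, the $\xi_y$ are centred Gaussian with variance at most one. Jensen's inequality gives
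\begin{align*}
\E_Qu_{S,\eta}&\le\E\big[\log\big(Te^{1/2}(e^\mu+e^{-\mu})\big)-(1-2\eta)\mu\big]+CM^2/T\\
&\le\log V-\big(\log2-\tfrac12\big)+C/M+CM\eta+CM^2/T,
\end{align*}
where we used $\log(1+e^{-2\mu})\le1/\mu$. As $\log2>\frac12$, it suffices to choose $M$ large, then $\eta_0$ small, and then $T$ large.

\emph{Capped logits.} Let $l=\lfloor|S|/2\rfloor$, so that $\mathbb P(k=l)\ge c/\sqrt T$. Add $T^3\alpha_{l-1/2}$ to $w_y$ if $\sgn(y)=(-1)^l$, and add $T^3\alpha_{l+1/2}$ otherwise. The relative entropy is at most $CT^{11}$. For $m\ge T^{10}$ the new logits are
\[
T^3\big(k-l\pm\tfrac12\big)/\sigma(f^J(x))+\mathcal O(1),
\]
with the upper sign in the first case. For real $a\ne0$ and $e$ we have $|\chi(a+e)-\tau a/|a||\le C(1+|e|)/|a|$. Thus, up to a maximal error $\mathcal O(T^{-2})$, every capped logit equals $\tau$ times the sign of $k-l\pm\frac12$. If $k\ne l$ these values coincide, and their loss is $\log V$. If $k=l$ their expected loss is
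\[
\log V-\log2+\log(1+e^{-2\tau})+2\tau\eta,
\]
which is at most $\log V-c$ for small $\eta_0$. Hence $\E_Qu_{S,\eta}\le\log V-c/\sqrt T+C/T^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:slow}}
Let $\bar u$ be the loss when the next token is uniform and independent of $x$. By Jensen's inequality, $\bar u\ge\log V$. Put
\[
\phi_\theta(x)=\frac1V\sum_y\sgn(y)\chi(\zeta_y(x)),\qquad \hat\phi_\theta(S)=\E_x\big[(-1)^{k_S(x)}\phi_\theta(x)\big].
\]
Then $u_{S,0}(\theta)=\bar u(\theta)-\hat\phi_\theta(S)$. Proposition~\ref{prop:plant} and \eqref{eq:free} give $\mathcal F_\beta\le\log V-2/T$. So the event $\mathcal A_S=\{\hat\phi_\theta(S)\ge1/T\}$ has Gibbs mass at least $1-e^{-\beta/T}$.

Let $\bar\theta_n$ be the chain \eqref{eq:alg} driven by $\bar u$, which does not depend on $S$. It is the sum of a centred Gaussian vector with covariance at most $2\mathrm I_d$ and a vector of norm at most $\min\{n\sqrt\lambda,\lambda^{-1/2}\}\le\sqrt n$. At fixed depth, \eqref{eq:unit} and the chain rule give $|\phi_\theta(x)|+|\nabla_\theta\phi_\theta(x)|\le(m(1+|\theta|))^C$. For $n\le N$, the second moments of these quantities at $\bar\theta_n$ are thus at most $(m(N+1))^{C}$. By Parseval's identity,
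\[
\E_S\,\mathbb P(\bar\theta_N\in\mathcal A_S)\le2^{-T}T^2(m(N+1))^C,
\]
where $\E_S$ averages over all $S$. The taming map $a\mapsto a/(1+\sqrt\lambda|a|)$ is $1$-Lipschitz. The chain rule for relative entropy, followed by Parseval's identity again, gives
\[
\E_S\,H\big(\mathcal L(\bar\theta_N)\,|\,\mathcal L(\theta_N^\lambda)\big)
\le\frac{\lambda\beta^2}4\sum_{n<N}\E\,\E_S\big|\nabla_\theta\hat\phi_{\bar\theta_n}(S)\big|^2
\le2^{-T}\beta^2(m(N+1))^C.
\]
For small $c$, both right sides are at most $2^{-T/2}$. Pinsker's inequality then yields $\E_S\,\mathbb P(\theta_N^\lambda\in\mathcal A_S)\le2\cdot2^{-T/4}$. Markov's inequality in $S$ completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:hard}}
Suppose that such an algorithm exists, and consider the problem in A3 with noise $\eta_0$. Take $m=d_{\mathrm h}T^{C'}$, with the integer $C'$ so large that Proposition~\ref{prop:plant} applies, $2T\le m^\alpha$, and $n_0:=\lceil T^{13}m^{a_\star}\rceil\le m^{a_\star+\alpha}$. Turn each given pair $(x_i,b_i)$ into a context and a token $y_i=(\ell_i,b_i)$, with independent uniform $\ell_i$. Draw $n$ uniformly from $\{0,\dots,n_0-1\}$. Run the algorithm on the first $n$ pairs and the context $x_{n+1}$, with $\delta=1/(2T)$. Accept if the bit of the returned token equals $b_{n+1}$.

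For uniform pairs the acceptance probability is $\frac12$. For noisy parities we use the classical chain rule for the marginal likelihood \cite{Barron}. Let $Z_n$ be the normalising constant of the posterior given the first $n$ pairs, with $Z_0=1$. Then $Z_{n+1}/Z_n$ is the predictive probability of $y_{n+1}$. The law $Q$ of Proposition~\ref{prop:plant} depends on $S$ but not on the sample, so \eqref{eq:free} gives
\[
\E\Big[-\log\frac{Z_{n+1}}{Z_n}\Big]=\frac{\E[-\log Z_{n_0}]}{n_0}\le\log V-\frac3T+\frac{T^{12}m^{a_\star}}{n_0}\le\log V-\frac2T.
\]
By Jensen's inequality, $\E[Z_{n+1}/Z_n]\ge e^{2/T}/(2T)$. Since $\ell_{n+1}$ is uniform and independent of the remaining variables, an exact predictive sample has the bit $b_{n+1}$ with probability $T\,\E[Z_{n+1}/Z_n]\ge\frac12+\frac1T$. The test therefore has advantage at least $1/(2T)$ and runs in time polynomial in $T$. This contradicts A3.\qed

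\end{document}
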